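# When Unimodal Robustness Composes: Tensorization of Adversarial Risk under Heterogeneous Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Separate certificates for text and for images do not protect a classifier from an adversary who perturbs both. We show that robustness nevertheless composes once the classifier may be repaired. For unrelated threat models on any number of modalities, the optimal joint adversarial risk of a binary task is at most $27\sqrt\Theta$ times the sum of the optimal unimodal risks, with no reduction of the budgets. Here $\Theta$ is a local cross-ratio of the unlabeled input density. For independent modalities the factor is $4$, however strongly they interact in the label. For two modalities the factor is $1+\frac12\sqrt\Theta$, which is optimal up to an additive $\frac12$ for every dependence structure. The proofs rest on an entropy inequality that replaces a coordinated attack by unimodal attacks. The same inequality shows that the flag-rate costs of robust safety filtering multiply across modalities. Under the Diffie–Hellman assumption, the repair cannot always be made efficient.

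## 1 Introduction

Certified defenses are designed for one threat model at a time, such as $\ell_2$ image perturbations (Cohen et al., 2019) or discrete substitutions (Lee et al., 2019). A multimodal system faces these threats simultaneously.

Delattre et al. (2026a) show that unimodal Neyman–Pearson rules do not compose, and derive a joint certificate for product smoothing noise. Their main example is interaction-only safety, where a harmless text and a harmless image are unsafe together. They find that joint certificates can be much weaker than unimodal ones, and attribute this to an intrinsic cost of joint robustness.

The known non-composition results concern a fixed classifier or a fixed certification rule, so they do not measure that cost. Suppose one classifier resists text attacks and another resists image attacks. Must some classifier resist both at once?

The answer is governed by the input distribution. Interaction in the *label* costs at most a constant factor. Any larger loss comes from statistical dependence between the modalities at the scale of the attack. We prove the following.

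- **A composition theorem for adversarial risk.** Theorem 4.1 bounds the optimal joint risk by the sum of the optimal unimodal risks, times a factor that depends only on a cross-ratio $\Theta$. Dimension, vocabulary size and the number of modalities do not otherwise enter.
- **A Neyman–Pearson counterpart.** Theorem 4.3 treats rare unsafe inputs. The factors by which robustness inflates the flag rate multiply across modalities.
- **Constructions and matching limits.** Section 4.3 gives explicit repairs, including one that works for all two-modality data at half the budgets. Section 5 shows that the sum and the factor $\sqrt\Theta$ are necessary, and that efficient composition is cryptographically hard in general.

## 2 Related Works

**Multimodal Certification.** MMCert (Wang et al., 2024) and hybrid smoothing (Delattre et al., 2026a) certify the joint threat directly. Delattre et al. (2026b) give fixed predicates that pass both marginal checks and fail the joint one. Tramèr and Boneh (2019) compare robustness to several perturbation types with robustness to their combinations. To our knowledge, no general upper bound on the optimal joint risk in terms of unimodal risks was known.

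**Optimal Adversarial Risk.** Bhagoji et al. (2019) and Pydi and Jog (2020) identify the optimal binary risk with a transport problem. We use this duality to compare different threat models.

**Dimension Reduction in Property Testing.** The closest analogue of our theorem is due to Chakrabarty et al. (2015, Theorem 1.8), following Halevy and Kushilevitz (2008). Under a product distribution on a hypergrid, the distance to a bounded-derivative property is at most four times the sum of the coordinatewise distances. That proof uses a triangle inequality for the constraints. Robustness constraints have no such transitivity, and we also allow dependent coordinates.

**Sumset and Entropy Inequalities.** Theorem 4.3 has the form of the Plünnecke–Ruzsa inequality for different summands (Ruzsa, 1989; Petridis, 2012). Our cross-ratio condition resembles the hypothesis of the four functions theorem (Ahlswede and Daykin, 1978). Entropic sumset inequalities are known for independent variables (Madiman et al., 2012) and for entropy-maximizing couplings (Lau and Nair, 2023; Nair et al., 2026). Those are statements about abelian groups. Lemma 4.2 needs no group structure, and its last step is the usual proof of Han's inequality.

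## 3 From Certificates to Transport: What Breaks under Joint Attacks

**Threat Models and Risk.** Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$ be a product of separable metric spaces. Text is a countable space with the discrete metric. In modality $i$ the adversary may replace $x_i$ by any point of a set $\mathcal B_i(x_i)\ni x_i$.

We assume only that $\{(x_i,y_i):y_i\in\mathcal B_i(x_i)\}$ is open. This covers every text threat, including suffix, substitution and insertion attacks, and the image threat $\|\delta\|_2<\epsilon$.

For $S\subseteq[m]$, let $\mathcal B_S(x)$ be the set reachable from $x$ by attacking all modalities in $S$. A classifier is *$S$-robust* at $x$ if it is constant on $\mathcal B_S(x)$. For a labeled example $(X,C)$, define

$$R_S(f)=\mathbb P\big[\exists y\in\mathcal B_S(X): f(y)\ne C\big],\qquad R_S=\inf_f R_S(f),$$

using outer probability where needed. We write $R_i$ for $S=\{i\}$ and $R_{\rm joint}$ for $S=[m]$. A certified accuracy of $1-\eta$, obtained by any sound method, implies $R_S\le\eta$.

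**Conflicts and Transport.** Write $x_i\sim y_i$ if $\mathcal B_i(x_i)$ meets $\mathcal B_i(y_i)$. This *conflict* relation is reflexive, symmetric and open. Write $x\sim_S y$ if $x_i\sim y_i$ for $i\in S$ and $x_i=y_i$ otherwise.

Given a relation on $\mathcal X$, call $(A,B)$ *separated* if no point of $A$ is related to a point of $B$. For finite measures $a,b$, put

$$M(a,b)=\inf\{a(A^c)+b(B^c): (A,B)\text{ measurable and separated}\}.$$

A *transport* is a measure on related pairs whose marginals are at most $a$ and $b$. Let $P_c(E)=\mathbb P[X\in E,\,C=c]$.

**Lemma 3.1 (cf. Bhagoji et al., 2019; Pydi and Jog, 2020).** *For binary labels, $R_S=M(P_1,P_0)$ for the relation $\sim_S$. For any relation on a finite space, $M(a,b)$ is the largest mass of a transport.*

Indeed, the sets on which a classifier robustly outputs $1$ and $0$ are separated. Conversely, if $(A,B)$ is separated, the indicator of $\bigcup_{x\in A}\mathcal B_S(x)$ is robustly $1$ on $A$ and robustly $0$ on $B$. The second claim is the max-flow min-cut theorem.

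**Counterexample (A Fixed Classifier).** Let $X$ be uniform on $[N]^2$, let every label be $0$, and allow arbitrary substitutions. The indicator $f$ of one point has $R_1(f)=R_2(f)=1/N$ and $R_{\rm joint}(f)=1$.

A union bound fails because the first attack moves the input off the data distribution, into the set where the second guarantee is void. A composition theorem must therefore change the classifier.

## 4 Composition of Unimodal Robustness

Let the law $\mu$ of $X$ have density $\rho$ with respect to a product $\nu_1\otimes\dots\otimes\nu_m$ of $\sigma$-finite measures. For text–image data such a density always exists: take counting measure for $\nu_1$ and the image marginal for $\nu_2$.

Given $x$ and $y$, let $x^T$ be $x$ with the coordinates in $T$ replaced by those of $y$. For $\rho>0$, define the *cross-ratio*

$$\Theta_{ij}=\sup_{x,\ y_i\sim x_i,\ y_j\sim x_j}\frac{\rho(x)\,\rho(x^{\{i,j\}})}{\rho(x^{\{i\}})\,\rho(x^{\{j\}})}\ \ge 1,\qquad \Theta=\prod_{i<j}\Theta_{ij}.$$

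For independent modalities we can take $\rho\equiv1$, so $\Theta=1$. When $m=2$ we also use a pointwise version, which allows $\rho$ to vanish (with $0/0=0$):

$$\theta(x)=\sup_{y_1\sim x_1,\ y_2\sim x_2}\frac{\rho(x_1,x_2)\,\rho(y_1,y_2)}{\rho(y_1,x_2)\,\rho(x_1,y_2)}.$$

### 4.1 The Composition Theorem

**Theorem 4.1 (Tensorization of adversarial risk).** *Let the labels be binary and otherwise arbitrary, possibly random.*

*(a) For two modalities and every $t\ge1$,*
$$R_{\rm joint}\le\Big(1+\tfrac12\sqrt t\Big)(R_1+R_2)+\mathbb P[\theta(X)>t].$$

*(b) For any number of independent modalities,*
$$R_{\rm joint}\le4\sum_{i=1}^mR_i.$$

*(c) For any number of modalities with $\rho>0$ and $\Theta<\infty$,*
$$R_{\rm joint}\le27\sqrt\Theta\,\sum_{i=1}^mR_i.$$

*For any finite number of classes, the same bounds hold with the right-hand sides multiplied by $4$.*

The proof is in Appendix A.3. In the other direction, $R_{\rm joint}\ge\max_iR_i$ always holds.

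**Consequence for Unimodal Baselines.** The unimodal risks may be achieved by different classifiers, such as a text-only and an image-only smoothed classifier. Suppose each has certified accuracy $98\%$, at budgets $d$ and $\epsilon$ respectively, and texts are paired with images independently. By (a), some classifier has robust accuracy at least $94\%$ at the full joint budget $(d,\epsilon)$. This holds even when the label is interaction-only.

**The Cross-Ratio Is Local.** If $\rho$ is positive and smooth in the image, then under the $\ell_2$ threat

$$\log\Theta\le2\epsilon\sup_{x_1\sim y_1,\ z}\big\|\nabla_z\log\rho(x_1,z)-\nabla_z\log\rho(y_1,z)\big\|_2 .$$

Thus $\Theta$ measures how far a small text edit moves the conditional score of the image. For $X_2=a(X_1)+\mathcal N(0,s^2I)$, the right-hand side equals $2\epsilon s^{-2}\sup_{x_1\sim y_1}\|a(x_1)-a(y_1)\|_2$. This can be small while the mutual information between text and image is arbitrarily large.

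**Decoupling a Coordinated Attack.** Regard a joint attack as a coupling of a clean input $X$ with a perturbed input $Y$. Its $i$-th unimodal part is $Z_i=(Y_i,X_{-i})$.

These parts may concentrate on very small sets. If $X$ is uniform on $[N]^2$ and $Y=(X_2,X_1)$, both lie on the diagonal. The key lemma says that the same output law can always be reached without such concentration. Here $H$ is Shannon entropy, and all logarithms are natural.

**Lemma 4.2 (Decoupling).** *Let $X,Y$ be jointly distributed on a finite product space. They can be recoupled, preserving the laws of $X$, of $Y$ and of every pair $(X_i,Y_i)$, so that*

$$H(Y)-H(X)\le\sum_{i=1}^m\big(H(Z_i)-H(X)\big).$$

Because the pair laws are preserved, the new attack respects the same budgets and changes each modality with the same probability.

### 4.2 Neyman–Pearson Composition for Safety Filters

When unsafe inputs are rare, even a filter that flags nothing has small risk. The relevant trade-off is then between robust recall under the unsafe law $P$ and the flag rate under the law $Q$ of ordinary traffic. We identify a filter with the measurable set that it flags.

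**Theorem 4.3 (Flag-rate costs multiply).** *Let $Q$ have a positive density with cross-ratio $\Theta<\infty$. Let $F_1,\dots,F_m$ be filters with $Q(F_i)=\alpha_i$, and let $A$ be a measurable set with $\mathcal B_{\{i\}}(x)\subseteq F_i$ for all $x\in A$ and all $i$. Suppose that $P\le Q/\alpha_0$ on $A$, where $\alpha_0>0$.*

*Then for every $\eta>0$ there are a set $A'\subseteq A$ with $P(A\setminus A')\le\eta$ and a filter $F$, containing $\mathcal B_{[m]}(x)$ for every $x\in A'$, such that*

$$\frac{Q(F)}{\alpha_0}\le\frac{\Theta}{\eta^{m-1}}\prod_{i=1}^m\frac{\alpha_i}{\alpha_0}.$$

The proof is in Appendix A.4. If $P$ is $Q$ conditioned on an unsafe set $U$, one can take $\alpha_0=Q(U)$, the flag rate needed without an adversary. Then $\alpha_i/\alpha_0$ is the cost of robustness in modality $i$.

The product is necessary. If $Q$ is a discrete product law and $U=\{x\}$, the smallest jointly robust filter has cost exactly equal to the product of the smallest unimodal costs.

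### 4.3 Implementation of the Repair

On a finite space with known masses, the binary classifier of Theorem 4.1 and the filter of Theorem 4.3 each come from one minimum cut. We give two further constructions, proved in Appendix A.5.

**Half Budgets under Arbitrary Dependence.** If a single classifier carries both certificates, no assumption on the data is needed. The argument is related to double masking (Xiang et al., 2022) and to the half-radius reduction of Tramèr (2022).

**Proposition 4.4.** *Let $m=2$, and let the threats be metric balls of radii $r_1,r_2$. For every classifier $f$ there is a classifier $g$ with the following property. Whenever $f$ is both $\{1\}$-robust and $\{2\}$-robust at $x$, $g$ equals $f(x)$ on the joint ball of radii $(r_1/2,r_2/2)$ around $x$.*

*The fraction $\frac12$ cannot be increased. For three modalities no positive fraction works.*

**A Joint Certificate from Unimodal Calls.** Let $f_1$ be a binary classifier with a text certifier, and $f_2$ one with an image certifier. Let $\mu_1,\mu_2$ be the marginals of $\mu$.

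1. **Fix anchors.** Draw images $u_1,\dots,u_n$ independently from $\mu_2$. The signature of a text is $s(y_1)=(f_1(y_1,u_j))_{j\le n}$.
2. **Fix representatives.** For each signature $s$, draw a text $w(s)$ from $\mu_1$ conditioned on that signature. Choose it arbitrarily if the signature has probability zero.
3. **Predict.** Set $g(y)=f_2(w(s(y_1)),y_2)$.
4. **Certify.** Accept $x$ if $f_1$ is text-certified at every $(x_1,u_j)$ and $f_2$ is image-certified at $(w(s(x_1)),x_2)$.

Acceptance implies joint robustness of $g$ at the full budgets, because no text attack can change the signature.

**Proposition 4.5.** *Let the modalities be independent and $\mathcal X_1$ countable. Suppose $C=c(X)$, where the family $\{c(x_1,\cdot)\}$ has VC dimension $v\ge1$. For measurable $f_1,f_2$ and $n\ge2$,*

$$\mathbb E\,R_{\rm joint}(g)\le2nR_1(f_1)+R_2(f_2)+O\!\Big(\frac{v\log n}{n}\Big).$$

Certification takes $n+1$ unimodal calls and never enumerates text attacks. The table of representatives, however, can be exponentially large.

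## 5 Tightness and Limits

**Statistical Tightness.** Changing $\nu_1$ and $\nu_2$ reweights each modality separately and leaves the cross-ratio unchanged. We therefore regard $\rho$ as the dependence structure of the data.

**Proposition 5.1.** *(a) Fix two threat models and any $\rho>0$ with $\Theta>1$. The best constant $K$ such that $R_{\rm joint}\le K(R_1+R_2)$ for all $\nu_1,\nu_2$ and all binary labels satisfies*

$$\tfrac12+\tfrac12\sqrt\Theta\le K\le1+\tfrac12\sqrt\Theta.$$

*In particular, $K$ is finite exactly when $\Theta$ is.*

*(b) There are tasks with $m$ independent modalities and equal unimodal risks for which $R_{\rm joint}/\sum_iR_i\to1/\log2$ as $m\to\infty$.*

**Computational Tightness.** Some assumption such as the VC bound of Proposition 4.5 is needed for efficiency. Our construction follows the use of cryptography and error correction by Bubeck et al. (2019) and Degwekar et al. (2019). Here the two modalities play the two parties of a key exchange.

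**Proposition 5.2.** *Under the computational Diffie–Hellman assumption, there is an efficiently samplable text–image task with independent modalities and the following properties. Polynomial-time classifiers achieve $R_1(f_1)=R_2(f_2)=0$, so $R_{\rm joint}=0$. Yet one fixed joint attack reduces every polynomial-time classifier to accuracy at most $\frac12$ plus a negligible term.*

Both propositions are proved in Appendix A.6.

## 6 Conclusion

Unimodal robustness controls the best achievable joint robustness, for unrelated threat models and at unchanged budgets. The worst-case loss is the square root of a local cross-ratio of the inputs, up to constants. Cross-modal interaction in the label cannot create a larger statistical gap, although it can create a computational one.

**Limitations.** The guarantees concern a repaired classifier and do not certify the original one. The cross-ratio can be large for strongly redundant modalities, and we have not measured it on real data. For independent modalities, the best constant is located only between $1/\log2$ and $4$.

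## A Appendix

### A.1 Proof of Lemma 4.2 and Its Relative Form

The couplings with the prescribed laws form a nonempty compact set. Choose one that maximizes $H(X,Y)$.

Fix $i$. Resample $X_i$ from its conditional law given $Z_i$, conditionally independently of $Y_{-i}$. This preserves the law of $(X,Y_i)$ and the law of $(X_{-i},Y)$. Every prescribed law is a marginal of one of these two, so the new coupling is admissible.

Its entropy is $H(X_{-i},Y)+H(X_i\mid Z_i)$. Maximality therefore gives

$$H(X_i\mid Z_i)\le H(X_i\mid X_{-i},Y)\le H(X_i\mid X_1,\dots,X_{i-1},Y).$$

Summing over $i$ yields $\sum_iH(X_i\mid Z_i)\le H(X\mid Y)$.

Expanding $H(X,Y_i)$ in two ways gives $H(Z_i)-H(X)=H(Y_i\mid X)-H(X_i\mid Z_i)$. Since $\sum_iH(Y_i\mid X)\ge H(Y\mid X)$,

$$\sum_i\big(H(Z_i)-H(X)\big)\ge H(Y\mid X)-H(X\mid Y)=H(Y)-H(X).\qquad\square$$

**Relative Form.** Fix a finite measure $\mu$ on the finite product space. Put $D(p)=\sum_xp(x)\log\frac{p(x)}{\mu(x)}$, and write $D(V)$ when $p$ is the law of $V$. Then $D(V)=-H(V)-\mathbb E\log\mu(V)$. If $\mu$ is positive at $X$, $Y$ and all $Z_i$, the lemma becomes

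$$\sum_iD(Z_i)\le(m-1)D(X)+D(Y)+\mathbb E\,\iota(X,Y),\qquad \iota(x,y)=\log\frac{\mu(x)^{m-1}\mu(y)}{\prod_i\mu(x^{\{i\}})}.\tag{1}$$

For a probability measure $p$ we have $D(cp)=cD(p)+c\log c$. Each side of (1) has $m$ such terms, so (1) also holds for couplings of any total mass, with $\mathbb E$ read as an integral.

We use two elementary bounds, the second being Jensen's inequality:

$$\mathrm{law}(V)\le c\mu\ \Rightarrow\ D(V)\le\log c,\qquad V\in E\text{ a.s.}\ \Rightarrow\ D(V)\ge-\log\mu(E).\tag{2}$$

**The Error Term.** Suppose that $\mu>0$ and $x_i\sim y_i$ for all $i$. Put $\phi(T)=\log\mu(x^T)$. A mixed second difference of $\phi$ in the indices $i,j$ is at most $\log\Theta_{ij}$, and it vanishes if $x_i=y_i$. For disjoint $T,T'$, telescoping over both sets gives

$$\phi(T\cup T')-\phi(T)-\phi(T')+\phi(\emptyset)\le\sum_{i\in T,\,j\in T'}\mathbf 1\{x_i\ne y_i\}\log\Theta_{ij}.\tag{3}$$

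Take $T=\{1,\dots,j-1\}$ and $T'=\{j\}$, and sum over $j$:

$$\iota(x,y)\le\sum_{i<j}\mathbf 1\{x_i\ne y_i\}\log\Theta_{ij}\le\log\Theta.\tag{4}$$

### A.2 Reduction to Finite Spaces

Multiplying each $\nu_i$ by a positive function makes it a probability measure and changes no cross-ratio. Draw $\xi_i^1,\dots,\xi_i^n\sim\nu_i$, all independently. To each index $J\in[n]^m$ associate the point $\xi^J=(\xi_i^{J_i})_i$, and pull back sets and coordinate relations to this grid.

For a finite measure $a$ with density $\rho_a$, put $a^n(J)=n^{-m}\rho_a(\xi^J)$. The grid inherits all pointwise density inequalities and all cross-ratio bounds.

**Lemma A.1.** *Let $a,b$ be finite measures with densities, and let the relation defining $M$ be open.*

1. *For each measurable $E$, $a^n(E)\to a(E)$ in probability.*
2. *The infimum $M(a,b)$ is attained.*
3. *For each $\delta>0$, $\mathbb P[M(a^n,b^n)\ge M(a,b)-\delta]\to1$.*

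*Proof.* We have $\mathbb E\,a^n(E)=a(E)$. Grid points that share no index are independent, so for bounded $\rho_a$ the variance is $O(m/n)$. Truncation and Markov's inequality give the first claim.

Write the relation as a countable union of open rectangles $U_k\times V_k$. For $\omega\in\{0,1\}^{\mathbb N}$ and $K\le\infty$, put

$$M_K(\omega)=a\Big(\bigcup_{k\le K,\ \omega_k=1}U_k\Big)+b\Big(\bigcup_{k\le K,\ \omega_k=0}V_k\Big).$$

A pair $(A,B)$ is separated exactly when, for each $k$, either $A$ misses $U_k$ or $B$ misses $V_k$. Hence $M(a,b)=\inf_\omega M_\infty(\omega)$.

For finite $K$ the functions $M_K$ are continuous on a compact space, and they increase to $M_\infty$. So $M_\infty$ is lower semicontinuous and attains its infimum. By compactness, some finite $K$ also satisfies $\min_\omega M_K(\omega)>M(a,b)-\delta/2$.

On the grid, $M(a^n,b^n)$ is at least the corresponding minimum for $a^n,b^n$. That minimum involves finitely many sets, so it converges in probability by the first claim. $\square$

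### A.3 Proof of Theorem 4.1

In Steps 1–3 the spaces are finite and the relations $\sim$ are arbitrary reflexive symmetric relations. The measure $\mu=P_0+P_1$ need not be normalized, and $R_S$ means $M(P_1,P_0)$ for $\sim_S$. We write $|p|$ for total mass. Fix optimal $\sim_{\{i\}}$-separated pairs $(A_i,B_i)$, so that

$$R_i=P_1(A_i^c)+P_0(B_i^c).$$

**Step 1: Two Modalities.** Let $W\supseteq\{\theta>t\}$. Take a transport of mass $R_{\rm joint}$ and keep only the pairs with

$$x\in(A_1\cap A_2)\setminus W,\qquad y\in B_1\cap B_2.$$

The remaining mass $\lambda$ satisfies

$$\lambda\ge R_{\rm joint}-R_1-R_2-\mu(W).$$

It suffices to show $\lambda\le\frac12\sqrt t\,(R_1+R_2)$, and we may assume $\lambda>0$.

Normalize the remaining transport and recouple it by Lemma 4.2. The laws of $X$ and $Y$ are at most $\mu/\lambda$. Since $X\notin W$ and $X_i\sim Y_i$,

$$0<\mu(X)\mu(Y)\le t\,\mu(Z_1)\mu(Z_2).$$

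Now $Z_1=(Y_1,X_2)$ conflicts with $X\in A_1$ in modality 1, and with $Y\in B_2$ in modality 2. Thus $Z_1$ lies in $E_1=B_1^c\cap A_2^c$. Likewise $Z_2$ lies in $E_2=B_2^c\cap A_1^c$. These sets satisfy

$$\mu(E_1)+\mu(E_2)\le P_0(B_1^c)+P_1(A_2^c)+P_0(B_2^c)+P_1(A_1^c)=R_1+R_2.$$

By (1) and (2), $\lambda^2\le t\,\mu(E_1)\mu(E_2)\le\frac t4(R_1+R_2)^2$. This proves (a).

**Step 2: Many Weakly Dependent Modalities.** Assume $\mu>0$. We show that

$$R_{\rm joint}\le1.03\,\Theta\,\big(1+\log(15\Theta)\big)\sum_iR_i.\tag{5}$$

The idea is to give class 1 extra weight and to measure how far an attack can flatten the weighted measure. Put

$$k=15\Theta,\qquad h(u)=u\log u,\qquad p=kP_1+P_0,\qquad D^*=h(k)|P_1|.$$

Since $D(p)=\sum_x\mu(x)h(p(x)/\mu(x))$ and $h(1)=0$, convexity gives $D(p)\le D^*$.

*The joint attack.* Let $\kappa$ be a transport of mass $\lambda=R_{\rm joint}$, with marginals $a\le P_1$ and $b\le P_0$. Move mass according to $7\kappa$ and leave $p-7a\ge0$ in place. This couples $p$ with

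$$q=k(P_1-a)+(k-7)a+8b+(P_0-b).$$

As $\mu=(P_1-a)+a+b+(P_0-b)$, convexity gives

$$D^*-D(q)\ge\lambda\big(h(k)-h(k-7)-h(8)\big)=\lambda\int_0^7\log\frac{k-s}{1+s}\,ds.$$

We have $k-s\ge\Theta(15-s)$, and

$$\int_0^7\log\frac{15-s}{1+s}\,ds=15\log15-16\log8>7.34.$$

Therefore

$$D^*-D(q)\ge\lambda(7.34+7\log\Theta).\tag{6}$$

*Decoupling.* Recouple $p$ and $q$ by Lemma 4.2, and let $q_i$ be the resulting measure of $Z_i$. Each coordinate still changes on mass at most $7\lambda$. By (4), the error term in (1) is at most $7\lambda\log\Theta$. Combining (1), (6) and $D(p)\le D^*$ gives

$$7.34\,\lambda\le\sum_i\big(D^*-D(q_i)\big).\tag{7}$$

*The unimodal attacks.* If $X\in A_i$ then $Z_i\notin B_i$, so $q_i(B_i^c)\ge p(A_i)\ge kP_1(A_i)$. Apply the tangent inequality $h(u)\ge u\psi+u-e^\psi$ with $\psi=(\log k)\mathbf 1_{B_i^c}$. Using $|q_i|=|\mu|+(k-1)|P_1|$, we obtain

$$\begin{aligned}D(q_i)&\ge q_i(B_i^c)\log k+(k-1)\big(|P_1|-\mu(B_i^c)\big)\\&\ge h(k)P_1(A_i)-(k-1)P_0(B_i^c).\end{aligned}$$

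Substituting in (7),

$$7.34\,\lambda\le\sum_i\big(h(k)P_1(A_i^c)+(k-1)P_0(B_i^c)\big).$$

The relations are symmetric, so the same argument applies with the labels exchanged and the pairs $(B_i,A_i)$. Adding the two inequalities gives

$$14.68\,\lambda\le k(1+\log k)\sum_iR_i,$$

which implies (5).

For $\Theta=1$ the constant in (5) is below $4$, proving (b). For $\Theta\le16$ it is at most $1.03\cdot4\,(1+\log240)\sqrt\Theta<27\sqrt\Theta$.

**Step 3: General Dependence.** Put $\Theta_S=\prod_{i<j\in S}\Theta_{ij}$. We prove by induction on $|S|\ge1$ that

$$R_S\le27\sqrt{\Theta_S}\sum_{i\in S}R_i.$$

For $T\subseteq S$, the risk $R_T$ is a sum of separate problems indexed by the coordinates outside $S$. Hence Steps 1 and 2 apply with $S$ in place of $[m]$. In particular, Step 2 settles the case $\Theta_S\le16$, which includes $|S|=1$.

Suppose $\Theta_S>16$. A uniformly random bipartition separates each pair with probability $\frac12$. So some partition $S=T\sqcup T'$ satisfies

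$$t:=\prod_{i\in T,\,j\in T'}\Theta_{ij}\ge\sqrt{\Theta_S}>4,$$

and both parts are then nonempty.

Treat $T$ and $T'$ as two modalities. By (3), their cross-ratio is at most $t$. Step 1 with $W=\emptyset$ gives

$$R_S\le\big(1+\tfrac12\sqrt t\big)(R_T+R_{T'})\le\sqrt t\,(R_T+R_{T'}).$$

Both $t\,\Theta_T$ and $t\,\Theta_{T'}$ are at most $\Theta_S$, so the induction closes. This proves (c).

**Step 4: General Spaces.** Fix measurable separated pairs $(A_i,B_i)$ whose costs are within $\delta$ of $R_i$. For (a), also fix a measurable hull $W$ of $\{\theta>t\}$.

Apply the finite inequalities on the grid of Appendix A.2. The pulled-back pairs are separated, so their costs bound the unimodal risks on the grid. These costs and $\mu^n(W)$ converge by Lemma A.1(1). The joint conflict relation is open, so Lemma A.1(3) bounds the joint risk on the grid from below. Let $n\to\infty$ and then $\delta\to0$.

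**Step 5: Many Classes.** We use an error-correcting output code (Dietterich and Bakiri, 1995). For each set $L$ of classes, the binary task with label $\mathbf 1\{C\in L\}$ has the same input law, and its unimodal risks are at most $R_i$. Let $g_L$ be optimal for its joint risk.

Let $g(y)$ be the class $c$ whose codeword $(\mathbf 1\{c\in L\})_L$ is nearest to $(g_L(y))_L$. Distinct codewords differ in half of the positions. So $g$ is robustly correct wherever fewer than a quarter of the $g_L$ fail to be robustly correct. By Markov's inequality, $R_{\rm joint}(g)$ is at most four times the average binary joint risk. $\square$

### A.4 Proof of Theorem 4.3

If some $\alpha_i=0$, then $Q(A)=P(A)=0$ and we take $A'=F=\emptyset$. Otherwise put

$$\Gamma=\Theta\,\alpha_0^{1-m}\prod_i\alpha_i.$$

Define $M$ using the open relation $y\in\mathcal B_{[m]}(x)$, which implies $x_i\sim y_i$ for all $i$. We claim that, for every $t>0$,

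$$M(P|_A,\,tQ)^m\le t\,\Gamma.\tag{8}$$

On a finite space, take a maximum transport and assume that its mass $\lambda$ is positive. Normalize it and recouple by Lemma 4.2. Then $X\in A$ and $Z_i\in F_i$. With reference measure $Q$, (2) gives

$$D(X)\le\log\frac1{\alpha_0\lambda},\qquad D(Y)\le\log\frac t\lambda,\qquad D(Z_i)\ge\log\frac1{\alpha_i}.$$

Together with (1) and (4), these yield $\lambda^m\le t\,\Gamma$.

In general, choose a density of $P|_A$ that vanishes off $A$ and is everywhere at most the density of $Q/\alpha_0$. The finite argument applies on the grid, with $Q^n(F_i)$ in place of $\alpha_i$. Lemma A.1 then gives (8).

Take $t=\eta^m/\Gamma$. By (8) and Lemma A.1(2), some separated pair $(A'',B)$ satisfies

$$P(A\setminus A'')+tQ(B^c)\le\eta.$$

Put $A'=A\cap A''$ and $F=B^c$. Separation means that $F$ contains $\mathcal B_{[m]}(x)$ for every $x\in A'$. Finally, $Q(F)\le\eta/t=\Gamma/\eta^{m-1}$. $\square$

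### A.5 Proofs for Section 4.3

**Proof of Proposition 4.4.** Let $f$ be robust in both modalities at $x$ and at $x'$, and suppose that their joint half-balls meet. By the triangle inequality, $(x_1',x_2)$ lies in $\mathcal B_{\{1\}}(x)\cap\mathcal B_{\{2\}}(x')$. Hence

$$f(x)=f(x_1',x_2)=f(x').$$

The prescribed values of $g$ are therefore consistent, and we extend $g$ arbitrarily.

For sharpness, take $\mathcal X_i=\mathbb R$ with open unit balls, and call $\bigcup_i\mathcal B_{\{i\}}(x)$ the cross of $x$. The points $(0,0)$ and $(1,1)$ have disjoint crosses, on which $f$ may take different constant values. Their joint balls of any radius above $\frac12$ meet. For three modalities and any $s>0$, the points $(0,0,0)$ and $(s,s,s)$ have disjoint crosses, and their joint balls of radius $s$ meet. $\square$

**Proof of Proposition 4.5.** Put $T=w(s(X_1))$. Given the anchors, $T$ has law $\mu_1$, and $X_2$ is independent of $(T,X_1,u_1,\dots,u_n)$. Thus each of $(X_1,u_j)$, $(T,u_j)$ and $(T,X_2)$ has law $\mu$.

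Except with probability $2nR_1(f_1)+R_2(f_2)$, the classifier $f_1$ is robustly correct at the first $2n$ of these pairs and $f_2$ is robustly correct at the last. In that event, $g=c(T,X_2)$ throughout $\mathcal B_{[2]}(X)$. Moreover, $c(T,\cdot)$ and $c(X_1,\cdot)$ agree on all anchors.

We apply the $\varepsilon$-net theorem (Blumer et al., 1989) to symmetric differences. With probability at least $1-\delta$, any two members of a class of VC dimension $v$ that agree on $n$ independent samples disagree on mass $O((v\log n+\log(1/\delta))/n)$. Taking $\delta=1/n$ bounds the remaining error probability by $O(v\log n/n)$. $\square$

### A.6 Proofs for Section 5

**Proof of Proposition 5.1.** (a) The upper bound is Theorem 4.1(a) with $t=\Theta$.

For the lower bound, take $x_1\sim y_1$ and $x_2\sim y_2$ with cross-ratio $t>1$, and support $\nu_i$ on $\{x_i,y_i\}$. Two positive $2\times2$ tables with equal cross-ratio differ by row and column scalings. So we can arrange

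$$\mu=\frac1Z\begin{pmatrix}\sqrt t&1\\1&\sqrt t\end{pmatrix},\qquad Z=2+2\sqrt t.$$

Let the label be the row, that is, the first modality. Lemma 3.1 gives $R_1=2/Z$, $R_2=0$ and $R_{\rm joint}=(1+\sqrt t)/Z$. Now let $t$ approach $\Theta$.

(b) Take independent bits, each equal to $1$ with probability $2^{-1/m}$. Allow every bit to be flipped, and let the label be their conjunction. Then $R_{\rm joint}=\frac12$ and $R_i=\frac12(2^{1/m}-1)$, so $\sum_iR_i\to\frac12\log2$. $\square$

**Proof of Proposition 5.2.** Let $\gamma$ generate a Diffie–Hellman group whose elements and exponents have $n$-bit encodings. Draw exponents $a,b$ and a string $r\in\{0,1\}^n$ uniformly and independently. The label is $\langle r,\gamma^{ab}\rangle\bmod2$. By the assumption and the Goldreich–Levin theorem, no polynomial-time algorithm predicts this bit from $(\gamma^a,\gamma^b,r)$ with non-negligible advantage.

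The text lists the bits of $\gamma^a$, each repeated $2n+1$ times, followed by the bits of $a$. Its budget is $n$ substitutions. The image is

$$\Big(2\,\mathrm{bits}(\gamma^b,r),\ \ \mathrm{bits}(b)/(2\sqrt n)\Big)\in\mathbb R^{3n},$$

with threat $\|\delta\|_2<1$. The two modalities are independent. Majority voting and rounding recover $\gamma^a$, $\gamma^b$ and $r$ under every admissible attack.

Under a text attack, $f_1$ reads $b$ from the intact image and computes $(\gamma^a)^b$. Under an image attack, $f_2$ reads $a$ from the intact text and computes $(\gamma^b)^a$. Both have zero risk, so $R_{\rm joint}=0$ by Theorem 4.1.

The joint attack sets the final block of each modality to zero. It uses at most $n$ substitutions and an image perturbation of norm at most $\frac12$. The attacked input is computable in polynomial time from $(\gamma^a,\gamma^b,r)$, so no polynomial-time classifier has non-negligible advantage on it. $\square$
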